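# A Short Proof of the Tradeoff Theorem for Vacillatory Function Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Sharma showed that, in learning programs for functions, vacillation can be traded for mind changes. Their main simulation theorem states that $\mathbf{Sfex}_{*,c}\subseteq\mathbf{Qfex}_{b,2c-b}$ for $1\le b\le c$. We give a short, self-contained proof, based on a single rule for moving tokens on a tree. Independently, we give a short diagonalization which shows that the bound is optimal and recovers their vacillation hierarchies.

## 1 Introduction

Let $f$ be a function on the natural numbers, and let $f[n]$ be the sequence of its first $n$ values. A *learning machine* is fed $f[0],f[1],\ldots$ and responds with conjectured programs for $f$. Gold (1967) required the conjectures to converge to one correct program. Barzdin and Podnieks (1973) allowed them to vacillate among finitely many correct programs, and proved that this adds no learning power (see also Case and Smith (1983)).

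Case, Jain and Sharma (1995), henceforth CJS, found that vacillation does matter when mind changes are suitably bounded. Imagine a store of at most $b$ programs which must always contain the current conjecture, and must in the limit contain exactly the programs conjectured infinitely often. Each alteration of the store, other than the first, costs one mind change. With a budget of $c$ mind changes, the resulting criterion is $\mathbf{Sfex}_{b,c}$ if the store is a set, and $\mathbf{Qfex}_{b,c}$ if it is a queue. For example, with $b=2$, the conjectures

$$q_1,\ q_2,\ q_3,\ q_2,\ q_1,\ p,\ p,\ \ldots \tag{A}$$

are accommodated, at a cost of four mind changes, by the queues

$$(q_1),\ (q_1,q_2),\ (q_2,q_3),\ (q_2,q_3),\ (q_3,q_1),\ (p),\ (p),\ \ldots. \tag{B}$$

The main simulation result of CJS, their Theorem 18, is that

$$\mathbf{Sfex}_{*,c}\subseteq\mathbf{Qfex}_{b,2c-b}\qquad(1\le b\le c), \tag{C}$$

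where $*$ allows any finite size. Their proof, the only earlier one we know, uses a normal form for machines, a construction with 44 numbered lines, and seven lemmas about that construction. In Section 3.2 we prove (C) from one short lemma. The only outside result needed is the s-m-n theorem.

Our simulating machine is essentially that of CJS. It replaces each conjecture by an auxiliary program and outputs the newest auxiliary program not yet refuted by the data. The difficulty is that an unrefuted program may fail to be total. To overcome it, CJS arrange programs in groups, each with a level, an anchoring segment and a distinguished member, and several cases govern how groups split and merge.

We retain two of their ideas: keeping equal numbers of original and auxiliary programs together, and preferring the auxiliary program created on the longest segment (their Lemma 21(a) and steps (10) and (26)). What is new is to apply these ideas *at every node of the tree of finite segments, one edge at a time*. The levels, anchors, distinguished members and normal form are then unnecessary, and correctness follows because an older auxiliary program cannot overtake a newer one. Preserving the order of particles by exchanging their labels when they meet is a familiar device in probability (Harris (1965)).

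Section 3.3 is not needed for (C). It supplies the other half of the tradeoff by reproving the separation theorems of CJS (their Theorems 38–40). The self-describing classes used there are adapted from theirs.

## 2 Preliminaries

$N$ denotes the set of natural numbers and SEG the set of finite sequences over $N$. We identify $\sigma\in\mathrm{SEG}$ with a function on $\{x\mid x<|\sigma|\}$, so that $\subseteq$ on SEG is the prefix relation. Proper containment is written $\subset$, and concatenation is written $\diamond$. We put $x^+=\max(x,0)$.

Fix an acceptable programming system $\varphi$ (Rogers (1967)). Let $\Phi_p(x)$ be the running time of program $p$ on input $x$, taken to be infinite if $\varphi_p(x)$ is undefined.

A *learning machine* is a computable map $\mathbf M:\mathrm{SEG}\to N\cup\{?\}$ which, having output a program on a segment, outputs a program on each extension of it. We call $\mathbf M(f[n])$ its output on $f$ at *time* $n$. Its *final programs* on $f$ are those output infinitely often.

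**Definition 1** Let $b$ be a positive integer or $*$. $\mathbf M$ $\mathbf{Fex}_b$-*identifies* $f$ just in case it outputs only finitely many distinct programs on $f$, and its final programs form a non-empty set of at most $b$ programs, all computing $f$.

Under any criterion, to identify a class of functions is to identify each of its members.

## 3 Trading Vacillation for Mind Changes

### 3.1 Definitions

The following definitions restate those of CJS. A *queue* is a finite sequence of programs, and a *tail* of a queue is any of its suffixes.

**Definition 2** Let $R_0,R_1,\ldots$ be sets (respectively, queues) of at most $b$ programs each, and let $R_{-1}$ be empty. The sequence is *$b$-valid* for $\mathbf M$ on $f$ just in case the following hold.

(1) If $\mathbf M(f[n])={?}$, then $R_n$ is empty.

(2) If $\mathbf M(f[n])$ is a program $p$, then $R_n$ contains $p$ and is a subset of $R_{n-1}\cup\{p\}$ (respectively, a tail of $R_{n-1}$ or of $R_{n-1}\diamond p$).

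(3) The sequence is eventually constant, and the members of its limit are exactly the final programs.

A *change* is a time $n\ge0$ with $R_n\ne R_{n-1}$. The first change accompanies the first conjecture and does not count as a mind change. Thus a budget of $c$ mind changes permits $c+1$ changes.

**Definition 3** $\mathbf M$ $\mathbf{Sfex}_{b,c}$-*identifies* (respectively, $\mathbf{Qfex}_{b,c}$-*identifies*) $f$ just in case it $\mathbf{Fex}_b$-identifies $f$ and some $b$-valid sequence of sets (respectively, queues) for $\mathbf M$ on $f$ has at most $c+1$ changes. The same symbols denote the collections of classes so identified by some machine.

Forgetting the order of a queue shows that $\mathbf{Qfex}_{b,c}\subseteq\mathbf{Sfex}_{b,c}$.

### 3.2 The Simulation

**Theorem 4** (CJS) *For all integers $1\le b\le c$, $\ \mathbf{Sfex}_{*,c}\subseteq\mathbf{Qfex}_{b,2c-b}$.*

We first construct the auxiliary programs. Following CJS, call $\sigma$ *useful* for $\mathbf M$ if $\mathbf M(\sigma)$ is a program that $\mathbf M$ outputs on no proper prefix of $\sigma$.

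**Lemma 5** *For every learning machine $\mathbf M$ there is a 1-1 computable map $q$ from useful segments to programs such that the following hold.*

*(a) $\sigma\subseteq\varphi_{q(\sigma)}$ for every useful $\sigma$.*

*(b) Suppose $\mathbf M$ outputs only finitely many distinct programs on $f$, and one of them computes $f$. Then some useful $\rho\subset f$ has $\varphi_{q(\rho)}\subseteq f$, and the longest such $\rho$ has $\varphi_{q(\rho)}=f$.*

PROOF. Regard SEG as a tree. On each useful node $\sigma$ place a *runner* and a *token*, both named $\sigma$. Runner $\sigma$ will follow the values of the program $\mathbf M(\sigma)$, carrying one token at each step. Fix an effective listing of $\mathrm{SEG}\times N$, and execute one stage for each pair listed.

> **Begin stage** $(\sigma,t)$
>
> If $\sigma$ is useful, runner $\sigma$ is at node $\gamma$, and $\Phi_{\mathbf M(\sigma)}(|\gamma|)\le t$, then move this runner to $\gamma\diamond\varphi_{\mathbf M(\sigma)}(|\gamma|)$, *together with the token that has the longest name among those at $\gamma$*.
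>
> **End stage**

Runners and tokens move in pairs, so every node always holds as many tokens as runners. Hence there is always a token to carry. The names of the tokens at $\gamma$ are prefixes of $\gamma$, so the choice is unique and effective. By the 1-1 s-m-n theorem, there is a 1-1 computable $q$ such that $\varphi_{q(\sigma)}$ is the union of the nodes visited by token $\sigma$. This gives (a).

For (b), choose a useful $\sigma\subset f$ such that $\mathbf M(\sigma)$ computes $f$. Runner $\sigma$ takes infinitely many steps along $f$. The tokens it carries are named by useful prefixes of $f$, of which there are finitely many. So it carries some token $\tau$ infinitely often, and $\varphi_{q(\tau)}=f$.

Now let $\rho$ be the longest useful prefix of $f$ with $\varphi_{q(\rho)}\subseteq f$, and suppose $\rho\ne\tau$. Both tokens stay on $f$ forever, and $\rho$ starts ahead of $\tau$. Token $\tau$ can never pass token $\rho$, because it cannot be chosen while they share a node. Hence $\rho$ also travels infinitely far along $f$, and $\varphi_{q(\rho)}=f$. ∎

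PROOF OF THEOREM 4. Given $\mathbf M$, take $q$ from Lemma 5. We define a machine $\mathbf M'$. On input $f[n]$, let $\sigma_1\subset\cdots\subset\sigma_k$ be the useful prefixes of $f[n]$, and write $q_i=q(\sigma_i)$. Call $q_i$ *refuted* at time $n$ if $\Phi_{q_i}(x)\le n$ and $\varphi_{q_i}(x)\ne f(x)$ for some $x<n$. Let

$$
\mathbf M'(f[n])=
\begin{cases}
? & \text{if } k=0;\\
q_i & \text{if } 1\le k\le c, \text{ where } i\le k \text{ is greatest such that } i=1 \text{ or } q_i \text{ is not refuted};\\
\mathbf M(\sigma_{c+1}) & \text{if } k>c.
\end{cases}
$$

Suppose that $\mathbf M$ $\mathbf{Sfex}_{*,c}$-identifies $f$.

*Convergence.* Each new program of $\mathbf M$ forces a change in the witnessing sequence of sets. If $\sigma_{c+1}$ exists, then $\mathbf M(\sigma_{c+1})$ enters the set at the last permitted change. It therefore belongs to the limit set and computes $f$. If $\sigma_{c+1}$ does not exist, then $\mathbf M'$ converges to the last $q_i$ with $\varphi_{q_i}\subseteq f$, and this computes $f$ by Lemma 5(b). In both cases $\mathbf M'$ converges to a program $p$ for $f$.

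*Counting changes.* Consider first the times at which $1\le k\le c$. By Lemma 5(a), $q_i$ is first output at time $|\sigma_i|$, so the $q_i$ first appear in order. Say that $q_j$ is *retired* once some $q_i$ with $i<j$ has been output after it. A retired program is refuted and is not output again at these times. Only the $c-1$ programs $q_2,\ldots,q_c$ can be retired.

Maintain a queue as follows. Whenever the current output is absent from the queue, append it, and drop the front entry if the length then exceeds $b$. At most $c$ of these changes are first appearances. Call the others *reloads*.

There are at most $c-b$ reloads. Indeed, suppose the first reload is of $q_i$. Then $q_i$ was pushed out by $b$ first appearances, namely those of $q_{i+1},\ldots,q_{i+b}$, and these $b$ programs are now retired. Each later reload is a switch from some $q_j$ to a previously output $q_l$. Here $l<j$, since otherwise $q_l$ would have been retired. So the reload retires one further program, $q_j$. Thus the number of reloads is at most $1+(c-1-b)=c-b$.

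Finally, take a time from which $\mathbf M'$ outputs only $p$, choosing $|\sigma_{c+1}|$ if $\sigma_{c+1}$ exists. At that time replace the queue $Q$ by $(p)$, which is a tail of $Q\diamond p$, and keep it forever. The resulting sequence is $b$-valid and has at most $c+(c-b)+1$ changes. Hence $\mathbf M'$ $\mathbf{Qfex}_{b,2c-b}$-identifies $f$. ∎

As in the simulation of CJS, $\mathbf M'$ outputs no more distinct programs than $\mathbf M$ on any function.

### 3.3 Separation Results

We first isolate the diagonalization common to all the separations. Say that a function value $e+2$ *announces* the program $e$, while the values $0$ and $1$ announce nothing. For a non-empty word $w=w_1\cdots w_n$, let $\mathcal C_w$ consist of the computable $f$ whose successive announcements form a list $e_1,\ldots,e_k$, with $1\le k\le n$, such that $\varphi_{e_k}=f$ and

$$e_s=e_{s'}\iff w_s=w_{s'}\qquad(1\le s,s'\le k). \tag{D}$$

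Call position $s$ a *first occurrence* (a *last occurrence*) if the letter $w_s$ does not occur earlier (later) in $w$.

**Lemma 6** *Suppose $\mathbf M$ $\mathbf{Fex}_*$-identifies $\mathcal C_w$. Then there are $f\in\mathcal C_w$, integers $-1=t_0<t_1<\cdots<t_n$, and programs $p_s=\mathbf M(f[t_s])$, $1\le s\le n$, such that the following hold.*

*(a) If $s$ is a first occurrence, then $\mathbf M$ does not output $p_s$ on $f$ at any time $\le t_{s-1}$.*

*(b) If $s$ is a last occurrence, then $p_s\ne p_{s'}$ for all $s'>s$.*

PROOF. By Kleene's recursion theorem and the 1-1 s-m-n theorem (Rogers (1967)), the construction may use an infinite effective list of distinct programs whose graphs it enumerates itself. It maintains a segment $\tau$ and a finite set $W$ of programs, both initially empty. The following hold before stage $s$.

- $|\tau|\ge t_{s-1}$, and the announcements in $\tau$ are $e_1,\ldots,e_{s-1}$, in agreement with (D).
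- For each of these programs whose letter occurs in $w_s\cdots w_n$, the graph enumerated so far is a prefix of $\tau$.
- Each member of $W$ is output by $\mathbf M$ on a prefix of $\tau$, and converges to a value other than $\tau(x)$ on some $x<|\tau|$.

> **Begin stage** $s$ ($1\le s\le n$)
>
> 1. If $s$ is a first occurrence, let $F$ be the set of programs output by $\mathbf M$ on prefixes of $\tau$, and take $\mathrm{card}(F)+1$ unused programs from the list as *candidates*. Otherwise let $F=W$, and let the sole candidate be the program previously announced for $w_s$. For each candidate $e$, put $g_e=\tau\diamond(e+2)\diamond0^\infty$.
>
> 2. Enumerate $g_e$ into $\varphi_e$ for all candidates in parallel. Meanwhile, search for a candidate $e$ and a $t>|\tau|$ such that $p=\mathbf M(g_e[t])$ is a program outside $F$ and $\varphi_p(t)$ is defined. On success, suspend the enumerations and put $(e_s,t_s,p_s)=(e,t,p)$.
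>
> 3. If $s=n$, enumerate the rest of $g_e$ into $\varphi_e$ and put $f=g_e$. If $s<n$ is a last occurrence, add $p$ to $W$ and replace $\tau$ by $g_e[t]\diamond y$, where $y\in\{0,1\}$ differs from $\varphi_p(t)$. Otherwise replace $\tau$ by a prefix of $g_e$, of length at least $t$, that contains the part of $\varphi_e$ enumerated so far.
>
> **End stage**

Step 3 preserves the three conditions. Suppose the search in step 2 never succeeds. Then $\varphi_e=g_e\in\mathcal C_w$ for every candidate $e$. So $\mathbf M$ eventually outputs only correct programs on $g_e$. These are total, so they must lie in $F$. At a first occurrence this is impossible, because there are more distinct functions $g_e$ than programs in $F$. At any other position it is impossible because every member of $F=W$ disagrees with $\tau$.

Thus every search succeeds, and $f\in\mathcal C_w$. The choice of $F$ gives (a), and (b) holds because $W\subseteq F$ at every stage. ∎

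**Theorem 7** (CJS) *Let $2\le i\le c$ and $1\le j\le c$. For $l\ge2$, write $c=r(l-1)+m$ with $1\le m\le l-1$, and put*

$$B(l)=c-1+r(l-j)+(m-j)^+.$$

*(a) If $j\le i$, then $\mathbf{Qfex}_{i,c}\not\subseteq\mathbf{Sfex}_{j,B(i)}$.*

*(b) $\mathbf{Sfex}_{i,c}\not\subseteq\mathbf{Qfex}_{j,B(i+j-1)}$.*

Part (a) contains Theorems 39 and 40 of CJS. Part (b) is their Theorem 38, and the word used for it below is essentially theirs.

PROOF. Let $l=i$ for (a), and $l=i+j-1$ for (b). The word $w$ consists of one letter, then $r$ blocks of size $l$, then one block of size $m$, and finally one new letter. Blocks are defined as follows, where $X$ and $Y$ are strings of distinct new letters.

- For (a), a block of size $h$ is $XuX$, where $|X|=h-1$ and $u$ is the letter most recently introduced before the block.
- For (b), a block of size $h>j$ is $XYXw_1$, where $|Y|=j$ and $|X|=h-j-1\le i-2$. A block of size $h\le j$, which can only be the last block, is just $h-1$ new letters.

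A block of size $h$ introduces $h-1$ letters, so $w$ has $c+1$ distinct letters.

*Upper bounds.* Use the machine that outputs the latest announced program, and identify letters with the programs announced for them. For (a), store the $i$ most recently introduced letters in a queue. For (b), store the set consisting of $w_1$, the letters of the current $X$ seen so far, and the most recently introduced letter. (In a block of size $h\le j$, store only the current letter.) These stores have size at most $i$ and change only at first occurrences.

End with the store holding only the final program. If $f$ announces the last letter of $w$, do this at that announcement. Otherwise at most $c$ letters are announced, and one extra change is available. Thus $\mathcal C_w\in\mathbf{Qfex}_{i,c}$ in (a), and $\mathcal C_w\in\mathbf{Sfex}_{i,c}$ in (b).

*Lower bounds.* Suppose $\mathbf M$ $\mathbf{Fex}_j$-identifies $\mathcal C_w$, and apply Lemma 6. Take any $j$-valid sequence for $\mathbf M$ on $f$, of sets for (a) and of queues for (b). Charge the changes in the interval $(t_{s-1},t_s]$ to position $s$. By Lemma 6(a), each first occurrence receives a charge. We claim that a block of size $h$ receives at least $h-1+(h-j)^+$ charges. Only the case $h>j$ needs proof.

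For (a), the first $X$ receives at least $h-1$ charges. In the remainder $uX$, all positions except possibly the final one are last occurrences. By Lemma 6(b), the $h$ corresponding programs $p_s$ are distinct. At most $j$ of them are in the set beforehand, so at least $h-j$ more changes are needed.

For (b), the first $X$ receives at least $h-j-1$ charges. The $h$ programs corresponding to $YXw_1$ are distinct, for the same reason as before. Each must be appended at a change charged to $YXw_1$. For the $j$ programs of $Y$, this follows from Lemma 6(a). Any of the others, if not so appended, would have to remain in the queue from before $Y$ until its own turn. It would then have the $j$ programs of $Y$ behind it, which is impossible. So there are at least $h$ more charges, and the claim follows.

Including the two end letters, the total number of changes is at least

$$2+(c-1)+r(l-j)+(m-j)^+=B(l)+2,$$

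whereas only $B(l)+1$ are permitted. ∎

**Corollary 8** *For $1\le b\le c$, $\ \mathbf{Qfex}_{c,c}\not\subseteq\mathbf{Sfex}_{b,2c-b-1}$. Hence the bound in Theorem 4 is optimal.*

PROOF. For $c\ge2$, use Theorem 7(a) with $i=c$ and $j=b$, so that $r=m=1$. For $c=1$, let $w$ consist of two distinct letters. Then $\mathcal C_w\in\mathbf{Qfex}_{1,1}$, and Lemma 6(a) forces two changes. ∎

**Corollary 9** *For $c\ge1$,*

$$\mathbf{Sfex}_{1,c}\subset\mathbf{Sfex}_{2,c}\subset\cdots\subset\mathbf{Sfex}_{c,c}=\mathbf{Sfex}_{c+1,c}=\cdots=\mathbf{Sfex}_{*,c},$$

*and likewise for* $\mathbf{Qfex}$.

PROOF. The inclusions are immediate. For $b<c$, Theorem 7(a) with $i=b+1$ and $j=b$ has $r\ge1$, and so gives $\mathbf{Qfex}_{b+1,c}\not\subseteq\mathbf{Sfex}_{b,c}$. This proves strictness in both chains. Theorem 4 with $b=c$ gives the equalities. ∎

## 4 Future Work

Theorem 4 is optimal when the simulated machine has a store of size at least $c$. For smaller stores, CJS leave a gap between their simulations and separations, and we have not narrowed it. Nor have we treated their results on anomalies or on program size. It would be interesting to find a version of Lemma 5 for programs with anomalies. The obstacle is that a runner halts at the first argument on which its program is undefined.
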